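# Long Euclidean Momentum Convexifies Manifold Optimization: Global Guarantees for Convex Quadratics on Two-Piece Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Manifold optimizers are local methods, and even a convex quadratic can have exponentially many local minima on the Oblique manifold. The Mano optimizer keeps its momentum in Euclidean space and projects it only to take a step, a design hypothesized to help it escape local minima. We prove that it does when the angular step $\omega$ is small and the momentum coefficient satisfies $1-\mu\ll\omega$.

For every convex quadratic, every start on the manifold and bounded unbiased gradients, the averaged weights of Mano with a static Oblique manifold approach the **global minimum over the convex hull of the manifold**, at a dimension-free rate. When this relaxation is exact, most iterates approach the global minimizer on the manifold. For general smooth convex losses with exact gradients, Mano leaves a fixed neighborhood of every non-global local minimum. This also holds with rotation, for minima with connected support.

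We then determine which compact constant-norm manifolds allow such a guarantee. With an arbitrarily small random perturbation and long enough momentum, the analogous update solves the relaxation of every convex quadratic in time polynomial in the inverse accuracy if the manifold has Banchoff's two-piece property. Otherwise it fails on a linear loss for all small steps and perturbations.

## 1 Introduction

Constraining weights to spheres, Oblique manifolds or Stiefel manifolds has become an active approach to training large language models (LLMs). Such constraints can create local minima where the loss had none. Standard guarantees for manifold optimizers give stationarity, or at best local optimality, and do not distinguish these minima from the global one.

Gu and Xie (2026) proposed Mano, which accumulates ordinary Euclidean momentum and normalizes its tangent component. They hypothesized that this construction helps the optimizer escape local minima and acts as a soft constraint. Their convergence theorem concerns stationarity. It treats a static Oblique manifold without momentum, and assumes a lower bound on the angle between gradients and weights. They leave the momentum dynamics open.

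At first sight there is no room for escape. With weight decay, Mano has an invariant manifold, along which it moves in short steps. We show that the freedom lies in the momentum buffer. A long buffer changes slowly, so the weights have time to minimize the *linear* function that it defines. Linear functions have no bad local minima on the Oblique manifold. The running average of the weights therefore performs an approximate Frank–Wolfe method on the convex hull, although no gradient is ever evaluated off the manifold.

This work makes three contributions.

- **Global guarantees for Mano.** With long momentum, static Mano solves the convex relaxation of every convex quadratic, and of some non-quadratic losses, from every start on the manifold (Theorem 1). For general smooth convex losses it cannot stay near a non-global local minimum. Neither can rotating Mano, if the minimum has connected support (Theorem 2).
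- **A criterion for manifold selection.** Among compact constant-norm manifolds, a slightly perturbed version of the update has the first guarantee exactly on those with the two-piece property (Theorem 3).
- **Necessity of the design.** On an explicit convex quadratic with $2^n$ local minima, Riemannian momentum is trapped at hyperparameters for which Mano succeeds. Mano itself is trapped when $1-\mu$ is a large multiple of $\omega$ (Theorem 4).

## 2 Related Works

### 2.1 Manifold Optimizers for LLM Pretraining

Nora (Yuan et al., 2026) keeps only the row-wise step of Mano. MACRO (An et al., 2026) performs spectral steepest descent under manifold constraints. Hübler et al. (2026) prove stationarity rates on the Oblique manifold. Stationarity is also the conclusion for Riemannian SGD (Bonnabel, 2013) and Riemannian momentum (Leggio and Scuppa, 2026).

Perturbed gradient methods escape strict saddles (Ge et al., 2015; Criscitiello and Boumal, 2019; Sun et al., 2019). They reach global minima when the landscape is benign, as in Boumal et al. (2016). Our results allow strict, non-global local minima.

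### 2.2 Convex Relaxation and Tight Manifolds

Averaging *exact* minimizers of accumulated linear functions is a known form of the Frank–Wolfe method. This is how herding (Welling, 2009) is explained by Bach et al. (2012); see also Bach (2015) and, for BinaryConnect, Dockhorn et al. (2021). Lemma 5 below combines that idea with the inexact analysis of Jaggi (2013) and gradient averaging as in Mokhtari et al. (2020). Pethick et al. (2025) view normalized optimizers with weight decay as Frank–Wolfe methods whose weights move inside a convex set. Here the weights stay on a nonconvex set and take only local tangent steps.

The two-piece property comes from the theory of tight immersions (Banchoff, 1970; Cecil and Ryan, 1985). Lemma 7 is a quantitative form of a classical argument from that theory. To our knowledge, its connection with momentum methods is new.

## 3 Preliminaries

Norms are Euclidean or Frobenius, and $A^{(j)}$ is column $j$ of $A$. Let $\mathcal M$ be a compact manifold all of whose points have norm $R$, and let $\mathcal K$ be its convex hull. The **relaxation** of $\min_{\mathcal M}f$ is
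$$f^*=\min_{z\in\mathcal K}f(z).$$
We call it **exact** if its minimizer is unique and lies on $\mathcal M$. The error of $\theta$ as a minimizer of a linear function is
$$\operatorname{gap}(v,\theta)=\max_{y\in\mathcal M}\langle v,\theta-y\rangle .$$

**The Mano optimizer.** For $\theta_t\in\mathbb R^{m\times n}$, learning rate $\eta$ and weight decay $\lambda$, Mano starts from $M_{-1}=0$ and computes
$$M_t=\mu M_{t-1}+g_t,\qquad \theta_{t+1}=(1-\eta\lambda)\theta_t-0.2\,\eta\sqrt{n_t}\,U_t .$$
In a column step, $n_t=m$ and $U_t^{(j)}$ is the unit vector along the component of $M_t^{(j)}$ orthogonal to $\theta_t^{(j)}$. If that component vanishes, the tie is broken by any unit vector orthogonal to $\theta_t^{(j)}$. A row step is the transposed operation, with $n_t=n$. **Static** Mano takes only column steps and needs $m\ge2$. **Rotating** Mano alternates the two and needs $m,n\ge2$.

For $0\le\mu<1$ and $0<\eta\lambda<1$, define
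$$\delta=1-\mu,\qquad \cos\omega=1-\eta\lambda,\qquad R=\frac{0.2\,\eta\sqrt{mn}}{\sin\omega}.$$
Every $R>0$ and $\omega\in(0,\pi/2)$ arises from some $(\eta,\lambda)$, so we treat them as independent parameters. The update becomes
$$\theta_{t+1}=\cos\omega\;\theta_t-R\sin\omega\;U_t/\|U_t\|. \tag{1}$$

Static Mano thus turns every column by the angle $\omega$ on the invariant Oblique manifold
$$\mathcal{OB}=\{\theta:\|\theta^{(j)}\|=R/\sqrt n\text{ for all }j\}.$$
Rotating Mano preserves the sphere $\|\theta\|=R$. We take $\mathcal M$ to be the corresponding manifold and always assume $\theta_0\in\mathcal M$.

**Assumption 1.** On $\mathcal K$, the gradient $\nabla f$ is $L$-Lipschitz and has norm at most $G$. The stochastic gradient $g_t=\nabla f(\theta_t)+\xi_t$ satisfies $\|g_t\|\le G$. The noise has conditional mean zero given the past, and $\mathbb E\|\xi_t\|^2\le\sigma^2$.

**Assumption 2.** On $\mathcal K$, the loss is convex, its Hessian is $\rho$-Lipschitz, and
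$$2\rho R\,(R^2-\|z\|^2)\le f(z)-f^*\quad\text{for all }z\in\mathcal K. \tag{2}$$

Every convex quadratic satisfies Assumption 2 with $\rho=0$. On $\mathcal{OB}$, condition (2) also holds if some $\theta^*\in\mathcal{OB}$ has $\nabla f(\theta^*)^{(j)}=-c_j\theta^{*(j)}$ with all $c_j\ge4\rho R$. Indeed, convexity then gives
$$f(z)-f(\theta^*)\ge\tfrac12\sum_jc_j\big(\|\theta^{*(j)}\|^2-\|z^{(j)}\|^2\big).$$

## 4 Methodology

### 4.1 Momentum as a Linear Oracle

Define the averaged gradient and the averaged weights by
$$\bar g_t=\delta M_t,\qquad \bar\theta_0=\theta_0,\qquad \bar\theta_{t+1}=(1-\delta)\bar\theta_t+\delta\theta_{t+1}. \tag{3}$$
Thus $\bar\theta_t=\sum_{k\le t}w_{t,k}\theta_k$, where $w_{t,0}=\mu^t$ and $w_{t,k}=\delta\mu^{t-k}$ for $k\ge1$. The average is only an output and does not affect the optimizer.

For a quadratic, $\bar g_t$ equals $\nabla f(\bar\theta_t)$ up to noise and a transient. The recursion (3) is then a Frank–Wolfe step whenever $\operatorname{gap}(\bar g_t,\theta_{t+1})$ is small. Assumption 1 gives
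$$\|\bar g_t\|\le G,\qquad \|\bar g_{t+1}-\bar g_t\|\le2\delta G. \tag{4}$$
The question is whether weights moving at speed $\omega$ can track the global minimizer of a linear function moving at speed $\delta$.

### 4.2 Manifold Selection and Design

We say that $\mathcal M$ has the **two-piece property** if every nondegenerate local minimizer of a linear function on $\mathcal M$ is a global minimizer. This is the Morse-theoretic form of Banchoff's condition that no hyperplane cuts $\mathcal M$ into more than two pieces.

The property passes to products, because linear functions separate. It holds for the orbits of isotropy representations of compact symmetric spaces, which are tightly embedded (Takeuchi and Kobayashi, 1968). These two facts give the positive entries below. Appendix A.5 proves the negative one.

| Manifold | Two-piece property |
|---|---|
| Sphere, Oblique | Yes |
| Stiefel with $m>n$, and $SO(n)$ | Yes |
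| Symmetric matrices with a fixed spectrum, including Grassmannians | Yes |
| Equal row norms and equal column norms, with $m,n\ge2$ coprime | No |

For a general manifold we take $R=1$. Let $P_\theta$ be the tangent projection and $\mathcal N_{\mathcal M}$ the nearest-point projection. We use the update
$$
\begin{cases}
M_t=\mu M_{t-1}+g_t,\\
\tilde u_t=P_{\theta_t}M_t+\tau\|M_t\|\,\zeta_t,\qquad u_t=\tilde u_t/\|\tilde u_t\|,\\
\theta_{t+1}=\mathcal N_{\mathcal M}(\theta_t-\omega u_t).
\end{cases}\tag{5}
$$
Here $\zeta_t$ is a fresh uniform sample from the unit ball of the tangent space, and $u_t$ is any unit tangent vector if $\tilde u_t=0$. The relative perturbation $\tau$ may be arbitrarily small. Its role is to move the weights off saddle points of linear functions.

### 4.3 Theoretical Analysis

All proofs are in Appendix A.

**Global Convergence.** The first result concerns unperturbed Mano, including its momentum and weight decay.

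**Theorem 1 (Static Mano solves the relaxation).** *Under Assumptions 1 and 2, static Mano satisfies, for every $\theta_0\in\mathcal{OB}$ and every $t\ge0$,*
$$\mathbb Ef(\bar\theta_t)-f^*\le GR\Big(6e^{-\delta t/2}+\omega^2+\frac{42\,\delta}{\omega}\Big)+4\sigma R\sqrt\delta+4LR^2\delta . \tag{6}$$
*If the relaxation is exact, with minimizer $\theta^*$, then*
$$\sum_{k\le t}w_{t,k}\|\theta_k-\theta^*\|^2\le2R\,\|\bar\theta_t-\theta^*\|. \tag{7}$$
*For fixed $f$ and $R$, both sides of (7) tend to zero in expectation as the bound in (6) does.*

Take $\omega=\sqrt\varepsilon$. With exact gradients, $\delta=\varepsilon^{3/2}$ gives error $O(\varepsilon)$ in $O(\varepsilon^{-3/2}\log\frac1\varepsilon)$ steps. With noise, $\delta=\varepsilon^2$ gives it in $O(\varepsilon^{-2}\log\frac1\varepsilon)$ steps. The constants depend only on $G,R,L$ and $\sigma$. If the unconstrained minimizer lies in $\mathcal K$, then $f^*$ is the unconstrained minimum, which gives a precise sense in which the constraint is soft.

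**Escape from Local Minima.** The next result does not use Assumption 2.

**Theorem 2 (Escape).** *Let Assumption 1 hold with exact gradients.*

*(a) If the iterates $\theta_{t-T+1},\dots,\theta_{t+1}$ of static Mano all lie within distance $r$ of $x\in\mathcal{OB}$, then*
$$\operatorname{gap}(\nabla f(x),x)\le(G+2LR)\,r+GR\Big(4\mu^T+\frac{\omega^2}2+\frac{21\,\delta}\omega\Big).$$
*For convex $f$, the left side is at least $f(x)-f^*$.*

*(b) Let $f$ be convex, and let $x$ be a critical point of $f$ on the sphere $\|\theta\|=R$ that is not a global minimizer there. Suppose that the bipartite graph joining row $i$ to column $j$ when $x_{ij}\ne0$ is connected. Then there are a neighborhood $\mathcal U$ of $x$ and a constant $C$, both independent of $\omega$ and $\delta$, such that rotating Mano with $\delta\le\omega/C$ never spends more than $C/\delta$ consecutive steps in $\mathcal U$.*

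**Classification of Manifolds.** The two-piece property is exactly what the mechanism needs.

**Theorem 3 (Manifold dichotomy).** *Let $\mathcal M$ be a compact smooth manifold of positive dimension, without boundary, embedded in the unit sphere of a Euclidean space. Consider the update (5).*

*(a) Suppose $\mathcal M$ has the two-piece property, and let $\tau\in(0,1]$. There are an absolute constant $\ell$ and a constant $C=C(\mathcal M,\tau)$ with the following property. If $\varepsilon\in(0,\frac12]$, $\omega\le\varepsilon^\ell/C$ and $\delta\le\varepsilon^\ell\omega^2/C$, then under Assumptions 1 and 2, from every $\theta_0\in\mathcal M$,*
$$\mathbb Ef(\bar\theta_t)-f^*\le G\big(6e^{-\delta t/2}+9\varepsilon\big)+4\sigma\sqrt\delta+4L\delta .$$
*If the relaxation is exact, (7) holds as well.*

*(b) Otherwise there are a linear loss $f$, a nonempty open set of starting points and $c>0$ with the following property. For exact gradients, all $\tau,\omega\le c$ and every $\mu\in[0,1)$, both $f(\theta_t)$ and $f(\bar\theta_t)$ are at least $f^*+c$ for all $t$.*

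For example, the hull of the rank-one projectors is the set of positive semidefinite matrices of trace one. Whenever a least-squares problem over that set has a unique solution and this solution has rank one, (5) recovers it from any start using only rank-one iterates. Spurious local minima of the rank-one problem do not prevent this.

## 5 Ablation Studies

The ablations in this section are analytical.

**Euclidean or Riemannian Momentum?** Gu and Xie also test a variant that overwrites $M_t$ with its tangent projection at each step. We call it *Riemannian momentum*, and we allow parallel transport of the stored vector as well. For unit columns and $\beta\in(0,\frac14]$, consider
$$f(\theta)=\sum_{j=1}^nq(\theta^{(j)}),\qquad q(x)=\frac12\sum_{i\ge2}x_i^2-\beta x_1 . \tag{8}$$
This convex quadratic has $2^n$ local minima on $\mathcal{OB}$, whose columns are $\pm e_1$. Its relaxation is exact, and every column of the minimizer is $e_1$. With exact gradients, each column moves in a fixed plane containing $e_1$. We break any ties within that plane.

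**Theorem 4 (Trapping).** *Run static Mano on (8) with $R=\sqrt n$ and exact gradients, in either of two settings:*

*(a) with Riemannian momentum, $\omega\le\beta^2/16$ and $\delta\ge32\,\omega^2/\beta^2$;*

*(b) with its own Euclidean momentum and $\delta\ge2\omega/\beta$.*

*Then every column that starts in $\{x_1\le-2\beta\}$ stays there forever. For $\beta=1/(8\sqrt m)$ and a uniformly random start, with probability at least $1-e^{-n/25}$, both $f(\theta_t)$ and $f(\bar\theta_t)$ are at least $f^*+3\beta n/4$ for all $t$.*

Fix $m$, take $\delta=\omega^{3/2}$ and let $\omega\to0$. By Theorem 1, the long-run error per column of Mano tends to zero. By Theorem 4(a), that of Riemannian momentum does not, at the same hyperparameters. Theorem 4(b) shows that the threshold for $1-\mu$ has order $\omega$ on this example.

**Rotating or Static Manifold?** Theorem 1 does not extend to rotating Mano and the Frobenius ball. For $f(\theta)=-\langle\operatorname{diag}(a),\theta\rangle$ with positive $a$, normalization removes $a$ from every row step and every column step. The trajectory is therefore independent of $a$, while the minimizer is not.

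**Quadratic or General Convex Loss?** Condition (2) cannot simply be dropped. Take one unit column in $\mathbb R^3$. Let $f$ be a smooth convex upper approximation of $\max\{4x_1^2+5x_2^2,\,1-x_3\}$, accurate to $0.1$ and exact where the two terms differ by more than $1$. Start on the equator $x_3=0$ and break ties in its plane. All iterates and averages stay in that plane, where $f\ge1$, whereas $f(e_3)\le0.1$.

## 6 Conclusion

**Limitations.** The global guarantees need Assumption 2, and they give a global minimizer on the manifold only when the relaxation is exact. For other smooth convex losses, and for rotating Mano, we prove escape from a neighborhood but not convergence. The constant in Theorem 3 depends on the manifold and is not explicit.

The experiments of Gu and Xie use $1-\mu=0.05$ and, at learning rate $3\times10^{-4}$, have $\omega\approx0.008$. They lie outside our regime, so our theorems do not explain the reported perplexities. This is consistent with their finding that projecting the buffer changes little at those settings.

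**Summary.** Keeping a long momentum buffer in Euclidean space changes the problem that a manifold optimizer solves. On convex quadratics, the averaged weights minimize over the convex hull even when the manifold has exponentially many local minima. For the perturbed update on compact constant-norm manifolds, this happens exactly when the manifold has the two-piece property.

## References

- Absil, P.-A. and Malick, J. Projection-like retractions on matrix manifolds. *SIAM J. Optim.*, 2012.
- An, K., Li, J., Goldfarb, D. and Ma, S. Demystifying manifold constraints in LLM pre-training. arXiv:2605.04418, 2026.
- Bach, F. Duality between subgradient and conditional gradient methods. *SIAM J. Optim.*, 2015.
- Bach, F., Lacoste-Julien, S. and Obozinski, G. On the equivalence between herding and conditional gradient algorithms. *ICML*, 2012.
- Banchoff, T. The spherical two-piece property and tight surfaces in spheres. *J. Differential Geom.*, 1970.
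- Bonnabel, S. Stochastic gradient descent on Riemannian manifolds. *IEEE Trans. Automat. Control*, 2013.
- Boumal, N., Voroninski, V. and Bandeira, A. The non-convex Burer–Monteiro approach works on smooth semidefinite programs. *NeurIPS*, 2016.
- Cecil, T. and Ryan, P. *Tight and Taut Immersions of Manifolds*. Pitman, 1985.
- Criscitiello, C. and Boumal, N. Efficiently escaping saddle points on manifolds. *NeurIPS*, 2019.
- Dockhorn, T. et al. Demystifying and generalizing BinaryConnect. *NeurIPS*, 2021.
- Ge, R., Huang, F., Jin, C. and Yuan, Y. Escaping from saddle points: online stochastic gradient for tensor decomposition. *COLT*, 2015.
- Gu, Y. and Xie, Z. Mano: Restriking manifold optimization for LLM training. arXiv:2601.23000, 2026.
- Hübler, F., Lion, K., Orvieto, A. and He, N. Muown implicitly performs angular step-size decay. arXiv:2606.23637, 2026.
- Jaggi, M. Revisiting Frank–Wolfe: projection-free sparse convex optimization. *ICML*, 2013.
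- Leggio, F. and Scuppa, D. Riemannian gradient method with momentum. arXiv:2603.04078, 2026.
- Mokhtari, A., Hassani, H. and Karbasi, A. Stochastic conditional gradient methods: from convex minimization to submodular maximization. *JMLR*, 2020.
- Pethick, T. et al. Training deep learning models with norm-constrained LMOs. *ICML*, 2025.
- Sun, Y., Flammarion, N. and Fazel, M. Escaping from saddle points on Riemannian manifolds. *NeurIPS*, 2019.
- Takeuchi, M. and Kobayashi, S. Minimal imbeddings of R-spaces. *J. Differential Geom.*, 1968.
- Welling, M. Herding dynamical weights to learn. *ICML*, 2009.
- Yuan, J., Zou, J., Wang, S., Liu, Y. and Nie, F. Nora: Normalized orthogonal row alignment for scalable matrix optimizer. arXiv:2605.03769, 2026.

## A Proofs

Write $\Gamma_t=\operatorname{gap}(\bar g_t,\theta_{t+1})$. We first prove a lemma that reduces Theorems 1 and 3(a) to bounds on $\Gamma_t$.

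**Lemma 5.** *Under Assumptions 1 and 2, for any adapted sequence $\theta_t\in\mathcal M$,*
$$\mathbb Ef(\bar\theta_t)-f^*\le6GRe^{-\delta t/2}+\delta\sum_{k<t}\Big(1-\frac\delta2\Big)^{t-1-k}\mathbb E\Gamma_k+4\sigma R\sqrt\delta+4LR^2\delta .$$

*Proof.* Let $\Delta_t=f(\bar\theta_t)-f^*$ and $e_t=\bar g_t-\nabla f(\bar\theta_t)$. Then
$$e_t=\Big(\sum_kw_{t,k}\nabla f(\theta_k)-\nabla f(\bar\theta_t)\Big)-\mu^{t+1}\nabla f(\theta_0)+\delta\sum_{k\le t}\mu^{t-k}\xi_k .$$
Expand $\nabla f$ around $\bar\theta_t$. The linear terms cancel, so the first term has norm at most
$$\frac\rho2\sum_kw_{t,k}\|\theta_k-\bar\theta_t\|^2=\frac\rho2\big(R^2-\|\bar\theta_t\|^2\big)\le\frac{\Delta_t}{4R},$$
by (2). The last term has second moment at most $\delta^2\sigma^2/(1-\mu^2)\le\delta\sigma^2$.

Let $z^*$ minimize $f$ on $\mathcal K$, whose diameter is at most $2R$. Write $\theta_{t+1}-\bar\theta_t=(z^*-\bar\theta_t)+(\theta_{t+1}-z^*)$. Convexity gives
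$$\langle\nabla f(\bar\theta_t),\theta_{t+1}-\bar\theta_t\rangle\le-\Delta_t+\Gamma_t+2R\|e_t\| .$$
By smoothness and (3),
$$\mathbb E\Delta_{t+1}\le\Big(1-\frac\delta2\Big)\mathbb E\Delta_t+\delta\Big(\mathbb E\Gamma_t+2GR\mu^{t+1}+2\sigma R\sqrt\delta+2LR^2\delta\Big).$$
Unroll this recursion, using $\Delta_0\le2GR$ and
$$\delta\sum_{k<t}(1-\delta/2)^{t-1-k}\mu^{k+1}\le2(1-\delta/2)^t,\qquad \delta\sum_{k<t}(1-\delta/2)^{t-1-k}\le2. \qquad\square$$

### A.1 Static Oblique Manifold

**Lemma 6.** *For any gradient sequence with $\|g_t\|\le G$, static Mano satisfies $\Gamma_t\le GR(\omega^2/2+21\delta/\omega)$ for all $t$.*

*Proof.* Let $\phi_t^{(j)}\in[0,\pi]$ be the angle between $\theta_t^{(j)}$ and $-\bar g_t^{(j)}$. Columns with $\bar g_t^{(j)}=0$ contribute zero below. By (1), the angle between $\theta_{t+1}^{(j)}$ and $-\bar g_t^{(j)}$ is $|\phi_t^{(j)}-\omega|$. This also holds in a tie, where $\phi_t^{(j)}\in\{0,\pi\}$. Define
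$$Z_t=\sum_j\|\bar g_t^{(j)}\|\,\big(\phi_t^{(j)}-\omega\big)_+ .$$

Updating the weights with $\bar g_t$ fixed replaces $(\phi-\omega)_+$ by
$$(\phi-2\omega)_+\le(1-\omega/\pi)(\phi-\omega)_+ .$$
With the weights fixed, each summand is a Lipschitz function of $\bar g^{(j)}$. In polar coordinates its gradient has norm at most $\sqrt{\pi^2+1}<3.3$. By (4) and Cauchy–Schwarz,
$$Z_{t+1}\le(1-\omega/\pi)Z_t+6.6\sqrt n\,\delta G .$$
Since $\bar g_{-1}=0$, induction gives $Z_t\le21\sqrt n\,\delta G/\omega$.

Finally, $1-\cos(\phi-\omega)\le\omega^2/2+(\phi-\omega)_+$, so
$$\Gamma_t=\frac R{\sqrt n}\sum_j\|\bar g_t^{(j)}\|\big(1-\cos(\phi_t^{(j)}-\omega)\big)\le\frac{GR\omega^2}2+\frac{R\,Z_t}{\sqrt n}. \qquad\square$$

*Proof of Theorem 1.* Lemmas 5 and 6 give (6). If $\theta^*\in\mathcal M$, then $\theta^*$ and all iterates have norm $R$, so
$$\sum_kw_{t,k}\|\theta_k-\theta^*\|^2=2\langle\theta^*,\theta^*-\bar\theta_t\rangle .$$
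This gives (7). By compactness and uniqueness, $f-f^*$ is bounded away from zero on $\mathcal K$ outside any neighborhood of $\theta^*$. Markov's inequality gives the last claim. $\square$

*Proof of Theorem 2(a).* Unrolling the last $T$ momentum updates gives $\|\bar g_t-\nabla f(x)\|\le Lr+2G\mu^T$. The function $\operatorname{gap}(v,\theta)$ is $2R$-Lipschitz in $v$ and $\|v\|$-Lipschitz in $\theta$. Hence
$$\operatorname{gap}(\nabla f(x),x)\le\Gamma_t+Gr+2R(Lr+2G\mu^T),$$
and Lemma 6 applies. For convex $f$, we have $f(x)-f^*\le\langle\nabla f(x),x-z^*\rangle\le\operatorname{gap}(\nabla f(x),x)$. $\square$

### A.2 Rotating Manifold

*Proof of Theorem 2(b).* Rescale so that $R=1$, and assume $\delta\le\omega$. Positive constants $c_i$ and $C$ below are independent of $\omega$ and $\delta$. Criticality gives $\nabla f(x)=cx$. If $c\le0$, convexity would make $x$ a minimizer over the whole ball. Hence $c>0$.

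Let $P^\theta_{\rm col}$ and $P^\theta_{\rm row}$ be the two tangent projections. Their kernels consist of the matrices $\theta D$ and $D'\theta$, with $D,D'$ diagonal. If $\theta$ has connected support, $\theta D=D'\theta$ forces all the diagonal entries to be equal, so the kernels meet only in $\mathbb R\theta$. Connectedness persists near $x$. On a compact neighborhood of $x$, both projections are therefore Lipschitz in $\theta$, and
$$\|P^\theta_{\rm col}v\|+\|P^\theta_{\rm row}v\|\ge c_1\sin\angle(v,\theta)\quad\text{for all unit }v. \tag{9}$$
Choose $\mathcal U$ inside this neighborhood so that $\|\theta-x\|\le1/8$ and $\|\nabla f(\theta)-cx\|\le c/8$ on $\mathcal U$.

Suppose the iterates remain in $\mathcal U$. After $\lceil\delta^{-1}\log(16G/c)\rceil$ steps there, $\|\bar g_t-cx\|\le c/4$. From then on, $v_t=\bar g_t/\|\bar g_t\|$ moves by at most $C\delta$ per step, by (4), and $\alpha_t=\angle(v_t,\theta_t)$ is at most $1/2$.

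Let $p_t$ be the norm of the projection of $v_t$ used at step $t$, and let $\alpha'_t=\angle(v_t,\theta_{t+1})$. The sum of the row norms, or of the column norms, of a matrix is at least its Frobenius norm. So (1) gives
$$\cos\alpha'_t\le\cos\omega\cos\alpha_t-\frac{p_t\sin\omega}{\sqrt{\max(m,n)}}\le\cos\alpha_t-c_2\,\omega(\omega+p_t).$$
We have $\alpha_t\le\alpha'_t\le\alpha_t+\omega$ and $\cos\alpha_t-\cos\alpha'_t\le\alpha'_t(\alpha'_t-\alpha_t)$. Therefore
$$\alpha'_t-\alpha_t\ge c_2\,\omega\,\frac{\omega+p_t}{\omega+\alpha_t}. \tag{10}$$

Consecutive steps use both projections. By (9) and the Lipschitz bounds, $p_t+p_{t+1}\ge c_1\sin\alpha_t-C\omega$. Since also $p_t+p_{t+1}\ge0$,
$$2\omega+p_t+p_{t+1}\ge c_3(\omega+\alpha_t).$$
Add (10) for $t$ and $t+1$, using $\alpha_{t+1}\le\alpha_t+C\omega$ and $|\alpha_{k+1}-\alpha'_k|\le C\delta$. This gives
$$\alpha_{t+2}\ge\alpha_t+c_4\omega-C\delta .$$
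If $\delta/\omega$ is below a suitable constant, $\alpha_t$ exceeds $1/2$ within $O(1/\omega)$ further steps. This is a contradiction, so the stay in $\mathcal U$ lasts $O(1/\delta)$ steps. $\square$

### A.3 General Manifolds

In this subsection $R=1$, $d=\dim\mathcal M$, and derivatives in $\theta$ are Riemannian. For a unit vector $v$, the function $\langle v,\cdot\rangle$ has gradient $p=P_\theta v$. Denote its Hessian by $H$, and set $\kappa=\max\{0,-\lambda_{\min}(H)\}$.

We use the fact that nearest-point projection is a second-order retraction (Absil and Malick, 2012). That is, for a tangent vector $u$, the curve $s\mapsto\mathcal N_{\mathcal M}(\theta-su)$ is smooth near $0$, with initial velocity $-u$ and normal initial acceleration. A step of (5) has length at most $2\omega$.

**Lemma 7.** *If $\mathcal M$ has the two-piece property, then $\operatorname{gap}(v,\theta)\le2\|p\|+2\kappa$.*

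*Proof.* The Hessian of a linear function at $\theta$ is its pairing with the second fundamental form, so it depends only on the normal component. The vector $\theta$ is normal. Since $\langle\theta,y\rangle=1-\|y-\theta\|^2/2$ on $\mathcal M$, the function $\langle\theta,\cdot\rangle$ has Hessian $-I$ at $\theta$.

For $b>\kappa$, the linear function $\langle v-p-b\theta,\cdot\rangle$ is therefore critical at $\theta$, with Hessian $H+bI\succ0$. By the two-piece property, $\theta$ minimizes it globally. Thus, for every $y\in\mathcal M$,
$$\langle v,\theta-y\rangle\le\langle p+b\theta,\theta-y\rangle\le2\|p\|+2b .$$
Let $b\downarrow\kappa$. $\square$

Below, $C$ and $c$ denote positive constants depending only on $\mathcal M$ and $\tau$. We write $\mathrm{poly}$ for a bound of the form $C\varepsilon^{-k}$ with $k$ absolute. Their values may change between occurrences.

**Lemma 8.** *Under the hypotheses of Theorem 3(a), there is an integer $T$ with $\delta T\le\varepsilon/4$ such that $\mathbb E\Gamma_t\le4\varepsilon G$ for all $t\ge T$.*

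*Proof.* **Step 1: the step distribution.** Given the momentum direction $v$, the step is $u=(p+\tau\zeta)/\|p+\tau\zeta\|$. We claim that
$$\mathbb Eu=a\,p\ \text{ with a scalar }a\ge a_0>0,\qquad \|\mathbb Euu^\top-I/d\|\le C\|p\|, \tag{11}$$
where $a_0$ depends only on $d$ and $\tau$.

The second bound holds because $p+\tau\zeta$ and $\tau\zeta$ are within total variation distance $C\|p\|$. For the first, symmetry makes $\mathbb Eu$ parallel to $p$. Condition on the component $y$ of $\tau\zeta$ orthogonal to $p$. The remaining coordinate $z$ is uniform on $[-b,b]$, where $b^2+\|y\|^2=\tau^2$. The component of $u$ along $p$ is $F(\|p\|+z)$, with $F(s)=s/\sqrt{s^2+\|y\|^2}$. Its conditional mean is nondecreasing in $\|p\|$, vanishes at zero, and has derivative $F(b)/b=1/\tau$ there. Fatou's lemma and $\|p\|\le1$ give the claim.

**Step 2: a corrected potential.** Let $J(s)=\max(0,-s)^6$. The matrix function $A\mapsto J(A)$ is $C^3$ on bounded sets of symmetric matrices. Indeed, after a smooth cutoff, the Fourier transform of $J$ decays like $|t|^{-7}$, and the $k$th derivative of $A\mapsto e^{itA}$ has norm at most $|t|^k$.

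Define $\psi=\langle p,J(H)p\rangle$. Since $\nabla p=H$,
$$0\le\psi\le C\|p\|^2,\quad \nabla\psi=2HJ(H)p+O(\|p\|^2),\quad \nabla^2\psi=2H^2J(H)+O(\|p\|).$$
Because $sJ(s)\le0$, we also have $\langle\nabla\psi,p\rangle\le C\|p\|^3$.

Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[4,\infty)$. Set
$$W(v,\theta)=\operatorname{gap}(v,\theta)-Ks\,\tanh(\psi/s)\,\chi(\|p\|^2/r^2),$$
where $K=C_1\varepsilon^{-8}$, $r=c/K$ and $s=cr^2/K$, with $C_1$ large and $c$ small. Differentiating gives
$$\langle\nabla W,p\rangle\ge\|p\|^2\big(1-CKr-CKs/r^2\big).$$
Hence
$$\langle\nabla W,p\rangle\ge\tfrac12\|p\|^2,\qquad\|\nabla W\|\le\mathrm{poly}\,\|p\|,\qquad\operatorname{gap}-\varepsilon\le W\le\operatorname{gap}. \tag{12}$$
The first three $\theta$-derivatives of $W$, and its Lipschitz constant in $v$, are at most $\mathrm{poly}$.

For $\|p\|\le r$, we have $\nabla^2W=H-2KH^2J(H)+O(\mathrm{poly}\,\|p\|)$. By (11),
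$$\mathbb E\,\nabla^2W[u,u]\le C-2K\kappa^8/d+\mathrm{poly}\,\|p\| .$$
If $\operatorname{gap}\ge\varepsilon$ and $\|p\|\le\varepsilon/4$, Lemma 7 gives $\kappa\ge\varepsilon/4$. For large $C_1$, there is therefore $r_1\ge1/\mathrm{poly}$ such that
$$\operatorname{gap}\ge\varepsilon\ \text{ and }\ \|p\|\le r_1\quad\Longrightarrow\quad\mathbb E\,\nabla^2W[u,u]\le-1. \tag{13}$$

**Step 3: drift for a fixed direction.** Let $V=e^{\Lambda W}$, with $\Lambda=C_2\varepsilon^{-2}\ge4$, and let $\theta'$ be the next iterate. For $\omega\le1/\mathrm{poly}$, Taylor expansion along the retraction gives
$$\frac{\mathbb EV(v,\theta')}{V(v,\theta)}-1\le-\omega\Lambda a\langle\nabla W,p\rangle+\frac{\omega^2}2\Big(\Lambda\,\mathbb E\nabla^2W[u,u]+\Lambda^2\|\nabla W\|^2\Big)+\mathrm{poly}\,\omega^3 .$$
By (11) and (12), for $\omega\le1/\mathrm{poly}$ the right side is at most
$$-\frac{a_0}4\Lambda\omega\|p\|^2+\frac{\Lambda\omega^2}2\,\mathbb E\nabla^2W[u,u]+\mathrm{poly}\,\omega^3 .$$

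If $\operatorname{gap}\ge\varepsilon$, this is at most $-\omega^2$. For $\|p\|\le r_1$ this follows from (13), and for $\|p\|>r_1$ the first term dominates. If $\operatorname{gap}<\varepsilon$, it is at most $\mathrm{poly}\,\omega^2$, and $V\le e^{\Lambda\varepsilon}$. In all cases,
$$\mathbb EV(v,\theta')\le(1-\omega^2)V(v,\theta)+B\omega^2e^{\Lambda\varepsilon}, \tag{14}$$
where $B\ge1$ is polynomial in $1/\varepsilon$ and $\Lambda$. Choose $C_2$ so large that $\log(5B)\le\Lambda\varepsilon$.

**Step 4: a moving direction.** Let $T=\lceil4\Lambda/\omega^2\rceil$. For $\delta\le\omega^2/\mathrm{poly}$, we have $\delta T\le\varepsilon/4$. By (4), $\bar g$ changes by at most $\varepsilon G/2$ in $T$ steps. Fix $t\ge T$ and condition on the history up to the computation of $\bar g_{t-T}$.

If $\|\bar g_{t-T}\|\le\varepsilon G$, then $\Gamma_t\le2\|\bar g_t\|\le3\varepsilon G$.

Otherwise $\|\bar g_k\|\ge\varepsilon G/2$ throughout the window. The directions $v_k=\bar g_k/\|\bar g_k\|$ then satisfy $\|v_{k+1}-v_k\|\le8\delta/\varepsilon$ surely. For $\delta\le\omega^2/\mathrm{poly}$, replacing $v_k$ by $v_{k+1}$ multiplies $V$ by at most $1+\omega^2/2$. With (14), $V_k=V(v_k,\theta_k)$ satisfies
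$$\mathbb EV_{k+1}\le(1-\omega^2/2)\,\mathbb EV_k+2B\omega^2e^{\Lambda\varepsilon}.$$
Since $V_{t-T}\le e^{2\Lambda}$, we obtain $\mathbb EV_t\le5Be^{\Lambda\varepsilon}$. Jensen's inequality and (12) give $\mathbb E\operatorname{gap}(v_t,\theta_t)\le3\varepsilon$. Hence $\mathbb E\Gamma_t\le G(3\varepsilon+2\omega)\le4\varepsilon G$. $\square$

*Proof of Theorem 3.* (a) Apply Lemma 5, using Lemma 8 for $k\ge T$ and $\Gamma_k\le2G$ for $k<T$. The sum in Lemma 5 is at most $8\varepsilon G+2G\delta T\le9\varepsilon G$. The proof of (7) is unchanged.

(b) Let $x$ be a nondegenerate, non-global local minimizer of $f=\langle v,\cdot\rangle$, with $\|v\|=1$. Every $M_t$ is a positive multiple of $v$. Choose a closed ball $\mathcal B\subset\mathcal M$ around $x$ in which $x$ is the only critical point and the unique minimizer. Choose $b>0$ so small that
$$\mathcal S=\{\theta\in\mathcal B:f(\theta)\le f(x)+2b\}$$
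lies in the concentric ball of half the radius. For small $\omega$, a step from $\mathcal S$ stays in $\mathcal B$.

Where $f\le f(x)+b$, a step raises $f$ by at most $2\omega\le b$. On the rest of $\mathcal S$, we have $\|p\|\ge p_0$ for some $p_0>0$. If $\tau\le p_0/2$, then $\langle p,u\rangle\ge\|p\|/3$, so a small step lowers $f$. Thus $\mathcal S$ is invariant. On $\mathcal S$, and by linearity on its convex hull, $f\ge f(x)>f^*$. $\square$

### A.4 Trapping

*Proof of Theorem 4.* Write one column as $-\cos\phi\,e_1+\sin\phi\,e$, with $e\perp e_1$ a unit vector. Its loss is $Q(\phi)=\frac12\sin^2\phi+\beta\cos\phi$, and
$$Q'(\phi)=\sin\phi\,(\cos\phi-\beta),\qquad|Q'|\le1,\qquad|Q''|\le2 .$$
We show that $\cos\phi\ge2\beta$ is preserved. On this set, $Q\le1/2$ and $|Q'|\ge\beta|\sin\phi|$.

(a) Write $Q'_t=Q'(\phi_t)$. The signed tangent momentum obeys
$$y_t=\nu y_{t-1}+Q'_t,\qquad\phi_{t+1}=\phi_t-\omega s_t,\qquad y_{-1}=0,$$
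where $s_t\in\{\pm1\}$ is the sign of $y_t$. Here $\nu=\mu\cos\omega$ for projection and $\nu=\mu$ for parallel transport. Put $\delta'=1-\nu$ and $A=4/\beta^2$, so that $A\omega\le1/4$ and $\delta'\ge8A\omega^2$. Define
$$E_t=Q(\phi_{t+1})+\omega|y_t|-A\omega^2y_tQ'_t,\qquad E_{-1}=Q(\phi_0).$$
Then $E_t\ge Q(\phi_{t+1})$. The three inequalities
$$
\begin{aligned}
Q(\phi_{t+1})&\le Q(\phi_t)-\omega s_tQ'_t+\omega^2,\\
|y_t|&\le\nu|y_{t-1}|+s_tQ'_t,\\
y_tQ'_t-y_{t-1}Q'_{t-1}&\ge(Q'_t)^2-(\delta'+2\omega)|y_{t-1}|
\end{aligned}
$$
combine to give
$$E_t-E_{t-1}\le\omega^2\big(1-A(Q'_t)^2\big)-\tfrac12\delta'\omega|y_{t-1}| .$$

Assume inductively that $\cos\phi_t\ge2\beta$ and $E_{t-1}\le1/2$. If $E_t>E_{t-1}$, then $(Q'_t)^2<1/A$ and $\omega|y_{t-1}|<1/(4A)$. The first bound gives $\sin^2\phi_t\le1/4$, so $Q(\phi_t)\le3/8$. Since $A\ge64$,
$$E_t\le\frac38+\omega+\frac54\Big(\frac1{4A}+\omega\Big)\le\frac38+\frac1A<\frac12 .$$
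In either case $Q(\phi_{t+1})\le E_t\le1/2$. This means that $\cos\phi_{t+1}\ge2\beta$ or $\cos\phi_{t+1}\le0$. The latter is impossible because $\omega<2\beta$.

(b) The map $\nabla q$ is $1$-Lipschitz, and a column moves by at most $\omega$ per step. So its normalized momentum $M_t^{(j)}/\sum_{k\le t}\mu^k$ differs from its current gradient by at most $\omega/\delta\le\beta/2$. If $2\beta\le\cos\phi_t\le3\beta$, then $|Q'_t|>\beta/2$, and the column moves toward $-e_1$. If $\cos\phi_t>3\beta$, one step cannot take it below $2\beta$.

For the last claim, let $x$ be a uniform unit vector and $\beta=1/(8\sqrt m)$. For $m\ge3$, the density of $x_1$ is at most $\sqrt{m/(2\pi)}$, so $\mathbb P(x_1\le-2\beta)\ge0.4$. The same bound holds for $m=2$ by direct calculation. By Hoeffding's inequality, at least $n/4$ columns are trapped with probability at least $1-e^{-n/25}$. Each trapped column, and its average, has $q\ge2\beta$, while the minimum of $q$ on the unit ball is $-\beta$. $\square$

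### A.5 The Doubly Normalized Manifold

Consider the matrices whose rows have squared norm $n$ and whose columns have squared norm $m$, with $m,n\ge2$ coprime. A component of the support graph with $k$ rows and $l$ columns satisfies $kn=lm$, so the support is always connected. After one redundant constraint is removed, the constraint gradients are therefore independent, and the set is a smooth manifold.

Take $a_1=-1/(2n)$, $b_1=0$, and all other $a_i,b_j$ equal to $1$. The function
$$h(\theta)=\frac12\sum_{i,j}(a_i+b_j)(\theta_{ij}-1)^2$$
is affine on the manifold, because its quadratic part is constant there. It vanishes and is critical at the all-ones matrix.

Tangent vectors $w$ at that point have zero row sums, so $w_{11}^2\le(n-1)\sum_{j>1}w_{1j}^2$. Every coefficient $a_i+b_j$ other than $a_1+b_1$ is at least $1/2$, so the Hessian is positive definite on the tangent space. Flipping the sign of the $(1,1)$ entry gives a point of the manifold with $h=-1/n<0$. The all-ones matrix is thus a nondegenerate, non-global local minimizer, and the two-piece property fails. $\square$
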